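\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\fakeparagraph}[1]{\vspace{1mm}\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sh}{\mathrm{Sh}}

\begin{document}

\title{A Simpler Error Analysis for Data Valuation in Federated Learning: A Symmetry-based Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) often rewards its data providers by the Shapley value (SV), whose exact computation needs one trained model for each subset of providers.
The \textsl{IPSS} algorithm of Wei, Tong, Zhou, He and Xu trains only on the subsets of size at most $k^*$ and on some subsets of size $k^*+1$.
Their main theorem bounds the relative error of its expected output by $\mathcal{O}(\frac{n-k^*}{k^*nt})$, for linear regression with $n$ clients holding $t$ samples each.
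We give a simpler proof, which evaluates neither the SV sum nor its truncation.
We first observe that the discarded terms belong, in expectation, to the SV of a symmetric \textit{residual game}, and that such a game splits its gain equally.
This one observation gives both the error and the value against which it is measured.
We then obtain the regression risk from one orthogonal projection, so the proof depends on no external result about the SV or about Wishart matrices.
It recovers the original explicit bound under weaker assumptions, and it covers the sampled subsets of size $k^*+1$, which the original calculation leaves out.
\end{abstract}

\section{Introduction}\label{sec:intro}

In \textit{federated learning} (FL), several clients train one model while keeping their data local~\cite{McMahan}.
To pay them, one has to decide how much of the model's quality is due to each dataset.
The \textit{Shapley value} (SV)~\cite{Shapley} is the usual answer~\cite{GZ,Jia}, but it involves all $2^n$ combinations of the $n$ clients.

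Wei \emph{et al.}~\cite{Wei} reduce this cost with \textit{Importance-Pruned Stratified Sampling} (\textsl{IPSS}), which spends its whole training budget on the smallest combinations.
Their main theorem~\cite[Theorem~3]{Wei} is the accuracy guarantee for this algorithm: in FL linear regression, the relative error of the expected data value is $\mathcal{O}(\frac{n-k^*}{k^*nt})$.
Theirs is the only proof of it that we know.
It is elementary once a risk formula from~\cite{DK} is granted, but it has two limitations.

\textit{- Limitation 1: It computes more than the bound needs.}
It inserts the risk formula into every stratum of the SV and evaluates the sum, repeats the calculation for the truncated sum, and then estimates the quotient of the two closed forms.
It therefore needs the formula even for small combinations, on which \textsl{IPSS} makes no error and for which the formula may fail.

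\textit{- Limitation 2: It omits part of the output.}
\textsl{IPSS} also samples combinations of size $k^*+1$.
These do not fill a stratum, and they do not appear in the calculation.

We avoid both by bounding the discarded terms with the SV of another game, one so symmetric that its SV can be read off.
This paper makes three contributions.
\begin{itemize}
\item We show that, for any learner on i.i.d.\ clients whose risk is nonincreasing from size $k^*$ on, pruning costs each client at most an equal share of the risk reduction that remains at size $k^*$ (Theorem~\ref{thm:general}).
\item We deduce the theorem of~\cite{Wei}, including the explicit bound in its proof, for the complete output of \textsl{IPSS} (Theorem~\ref{thm:main}). We also prove the risk formula that it uses.
\item We note that the same argument gives a matching lower bound and applies to averaging of local models.
\end{itemize}

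Sec.~\ref{sec:problem} fixes the setting.
Sec.~\ref{sec:framework} presents the residual game, and Sec.~\ref{sec:analysis} applies it to regression.
Sec.~\ref{sec:related} discusses earlier work, and Sec.~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

We define the exact and the pruned data value, and then the regression model in which they are compared.

\subsection{The Shapley Value and Its Pruned Approximation}

Let $N=\{1,\dots,n\}$ be the set of clients. A \textit{game} is a real function on the subsets of $N$.

\begin{definition}[\textbf{Shapley value}]
The SV of client $i$ in a game $v$ is
\begin{equation}\label{eq:sv}
\Sh_i(v)=\sum_{S\subseteq N\setminus\{i\}}\frac{v(S\cup\{i\})-v(S)}{n\binom{n-1}{|S|}}.
\end{equation}
The data value $\phi_i$ is the SV of $i$ in the game $S\mapsto U(M_S)$, where $M_S$ is the model trained by the clients in $S$ and $U$ is its utility.
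\end{definition}

\fakeparagraph{Remarks}
Let the clients arrive in a uniformly random order.
The predecessors of $i$ form the set $S$ with probability $|S|!\,(n-1-|S|)!/n!$, which is the weight in~\eqref{eq:sv}.
So $\Sh_i(v)$ is the mean increase of $v$ when $i$ arrives.
In every order, the $n$ increases add up to $v(N)-v(\emptyset)$.
If $v(S)$ depends only on $|S|$, all clients have the same SV, and we get the \textit{equal split}
\begin{equation}\label{eq:split}
\Sh_i(v)=\frac{v(N)-v(\emptyset)}{n}.
\end{equation}

\begin{definition}[\textbf{\textsl{IPSS} estimate}~\cite{Wei}]
Given a budget of $\gamma$ models, let $k^*$ be the largest $k\le n$ with $\sum_{j=0}^{k}\binom nj\le\gamma$.
The rest of the budget goes to a family $\mathcal P$ of combinations of size $k^*+1$, chosen independently of the data.
The estimate $\hat\phi_i$ is the sum~\eqref{eq:sv} for $\phi_i$, restricted to the sets $S$ with $|S|<k^*$ or $S\cup\{i\}\in\mathcal P$.
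\end{definition}

We write $k=k^*$ from now on and assume $1\le k<n$.
For $k=n$ the estimate is exact, and for $k=0$ the claimed bound is vacuous.
The algorithm in~\cite{Wei} also asks that all clients occur equally often in $\mathcal P$. We will not need this.

\subsection{The Regression Model}

\begin{definition}[\textbf{FL linear regression}]\label{def:model}
The clients hold i.i.d.\ datasets of $t$ samples $(x,y)$ each, with $y=x^\top\theta+\varepsilon$.
The feature vectors are independent with law $\mathcal N(0,I_d)$.
Given the features, the noise terms are centered and uncorrelated, with variance $\mu>0$.
A combination with at least $d+2$ samples fits them by least squares.
Smaller nonempty combinations, if there are any, use a common rule with finite expected error.
The utility of a model $\hat\theta$ is minus its mean square error (MSE) on a fresh feature vector,
\[
U(\hat\theta)=-\E_x(x^\top\hat\theta-x^\top\theta)^2=-\|\hat\theta-\theta\|^2 .
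\]
The initial model $M_\emptyset$ has MSE $m_0$.
\end{definition}

\fakeparagraph{Remarks}
This is the model of~\cite{Wei}, where $d$ and $\mu$ are written $|x|$ and $\mu_e$.
Testing against noisy labels would shift all expected utilities by one constant and leave our results unchanged.
As in the proof in~\cite{Wei}, the dimension $d$ is a constant, and the \textit{approximation error} is the relative error of the expected value, $|\E\hat\phi_i-\E\phi_i|/\E\phi_i$.

\section{Residual Game based Framework}\label{sec:framework}

In this section we bound the pruning error without using any property specific to regression.

\fakeparagraph{Main Idea}
Let $r_j$ be the risk, that is, the expected loss, of a model trained by $j$ clients.
Imagine that a model of risk $r_\ell$ is given away for free, so that a combination gains something only after it grows beyond $\ell$ clients.
This is the \textit{residual game}
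\[
v_\ell(S)=-r_{\max(|S|,\,\ell)} .
\]
The game $v_0$ describes the whole valuation problem, and $v_k$ contains everything that \textsl{IPSS} can miss.

\begin{theorem}\label{thm:general}
Suppose that $\E\,U(M_S)=-r_{|S|}$ is finite for all $S$, and that $r_k\ge r_{k+1}\ge\dots\ge r_n$.
Then, for every client $i$,
\begin{equation}\label{eq:general}
\E\phi_i=\frac{r_0-r_n}{n},\qquad
0\le\E[\phi_i-\hat\phi_i]\le\frac{r_k-r_n}{n}.
\end{equation}
\end{theorem}

\begin{proof}
By the equal split, $\Sh_i(v_\ell)=(r_\ell-r_n)/n$.
The expected utility is $v_0$, so $\E\phi_i=\Sh_i(v_0)$ by linearity.
Now condition on $\mathcal P$.
The difference $\phi_i-\hat\phi_i$ is a sum of terms of~\eqref{eq:sv} with $|S|\ge k$, and the mean of each is the corresponding term of $\Sh_i(v_k)$.
All terms of $\Sh_i(v_k)$ are nonnegative, so any selection of them sums to a number between $0$ and $\Sh_i(v_k)$.
\end{proof}

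\fakeparagraph{Takeaways}
When $r_0>r_n$, the approximation error is at most $(r_k-r_n)/(r_0-r_n)$.
In words, \textit{the fraction of its value that a client loses to pruning is at most the fraction of the total risk reduction that $k$ clients have not yet achieved.}
Equality holds when $\mathcal P=\emptyset$, because every nonzero term of $\Sh_i(v_k)$ is then selected.

\section{Theoretical Analysis of the IPSS Algorithm}\label{sec:analysis}

It remains to insert the values of $r_k$ and $r_n$.
We first do this, and then discuss the assumptions and the sharpness of the result.

\subsection{Proof of the Error Bound}

The following risk formula is classical~\cite{BF}, and~\cite{Wei} imports it from~\cite[Theorem~4.1]{DK}.
To be self-contained, we prove it with the projection of Frisch and Waugh~\cite{FW}.

\begin{lemma}\label{lem:risk}
In the model of Definition~\ref{def:model}, least squares on $s\ge d+2$ samples has risk $\E\|\hat\theta-\theta\|^2=\mu d/(s-d-1)$.
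\end{lemma}

\begin{proof}
Let $X$ be the $s\times d$ feature matrix, which has rank $d$ almost surely, and let $\varepsilon$ be the noise vector.
Fix a coordinate $c$, and let $z$ be the component of column $c$ orthogonal to the other columns.
The residual $\varepsilon-X(\hat\theta-\theta)$ is orthogonal to all columns, hence to $z$.
This says that
\begin{equation}\label{eq:fw}
\hat\theta_c-\theta_c=z^\top\varepsilon/\|z\|^2 ,
\end{equation}
so $\E(\hat\theta_c-\theta_c)^2=\mu\,\E\|z\|^{-2}$.
Given the other columns, $z$ is a standard Gaussian vector in a space of dimension $q=s-d+1\ge3$.
Polar coordinates and one integration by parts give
\[
\E\|z\|^{-2}
=\frac{\int_0^\infty\rho^{q-3}e^{-\rho^2/2}\,\mathrm d\rho}{\int_0^\infty\rho^{q-1}e^{-\rho^2/2}\,\mathrm d\rho}
=\frac1{q-2}.
\]
Summing over the $d$ coordinates proves the lemma.
\end{proof}

We can now prove Theorem~3 of~\cite{Wei}.

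\begin{theorem}\label{thm:main}
In the model of Definition~\ref{def:model}, let $kt\ge d+2$ and $m_0\ge\mu d$.
Then, for every client $i$ and every choice of $\mathcal P$, we have $\E\phi_i>0$ and
\begin{equation}\label{eq:main}
0\le\frac{\E\phi_i-\E\hat\phi_i}{\E\phi_i}
\le\frac{(n-k)\,t}{(kt-d-1)(nt-d-2)} .
\end{equation}
The right side is at most $(d+2)(d+3)\frac{n-k}{knt}=\mathcal O\bigl(\frac{n-k}{knt}\bigr)$.
\end{theorem}

\begin{proof}
The datasets are i.i.d., so the risk of $M_S$ depends only on $|S|$.
By Lemma~\ref{lem:risk}, it decreases from size $k$ on.
Put $a=kt-d-1$ and $b=nt-d-1$, so that $b>a\ge1$.
In units of $\mu d$ we have $r_k=1/a$, $r_n=1/b$ and $r_0\ge1$.
Theorem~\ref{thm:general} gives $\E\phi_i>0$ and
\begin{equation}\label{eq:ab}
0\le\frac{\E[\phi_i-\hat\phi_i]}{\E\phi_i}
\le\frac{1/a-1/b}{1-1/b}=\frac{b-a}{a(b-1)},
\end{equation}
which is~\eqref{eq:main}.
For the last claim, $a\ge1$ implies $kt\le(d+2)a$, and $b-1\ge1$ implies $nt\le(d+3)(b-1)$.
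\end{proof}

\begin{example}
Let $n=t=4$ and $d=\mu=m_0=1$, so that $(r_0,\dots,r_4)=(1,\frac12,\frac16,\frac1{10},\frac1{14})$ and $\E\phi_i=\frac{13}{56}$.
With $\gamma=5$ we have $k=1$ and $\mathcal P=\emptyset$.
Each client loses $\Sh_i(v_1)=\frac{6}{56}$, so the error is $\frac6{13}$, which equals the bound~\eqref{eq:main}.
With $\gamma=9$ and $\mathcal P=\{\{1,2\},\{2,3\},\{3,4\},\{1,4\}\}$, each client recovers two terms of mean $\frac1{36}$, and the error falls to $\frac29$.
\end{example}

\subsection{Approximation Error Analysis}

The proof is complete. The remarks below are not needed for it.

\fakeparagraph{Comparison with the Original Proof}
The bound~\eqref{eq:main} is exactly the final inequality in~\cite{Wei}, and the fraction in~\eqref{eq:ab} is the one reached there.
What changes is the way to that fraction.
The two stratum-by-stratum evaluations, in Lemma~1 and Theorem~3 of~\cite{Wei}, and the rearrangement of their quotient give way to the single identity $\Sh_i(v_\ell)=(r_\ell-r_n)/n$.
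The cancellation seen in those sums is just the fact that Shapley values add up to the total gain.
We never compute $\E\hat\phi_i$, which is why $\mathcal P$ costs no extra work.

\fakeparagraph{Assumptions}
Both hypotheses of Theorem~\ref{thm:main} are used in the proof in~\cite{Wei}.
\textit{(i)} That proof applies the risk formula to every nonempty combination, which requires $t\ge d+2$. We need only $kt\ge d+2$.
\textit{(ii)} It assumes that training on $d+2$ samples improves on the initial model, which gives $m_0\ge\mu d$.
Some such condition is necessary, since $\E\phi_i=0$ when $m_0=r_n$.
The absolute bound in~\eqref{eq:general} holds for every $m_0$.

\fakeparagraph{Sharpness}
The upper bound in~\eqref{eq:main} is attained when $\mathcal P=\emptyset$ and $m_0=\mu d$.
For $k\le n-2$ and fixed $d$, $\mu$ and $m_0$, no choice of $\mathcal P$ improves the rate.
Indeed, \textsl{IPSS} discards all terms with $|S|\ge k+1$, so $\E[\phi_i-\hat\phi_i]\ge\Sh_i(v_{k+1})$.
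The approximation error is therefore at least
\[
\frac{r_{k+1}-r_n}{m_0}
\ge\frac{\mu d}{m_0}\cdot\frac{n-k-1}{(k+1)nt}
\ge\frac{\mu d}{4m_0}\cdot\frac{n-k}{knt}.
\]

\fakeparagraph{Averaging of Local Models}
Like~\cite{Wei}, we let a combination fit its pooled data.
In the uniform federation of~\cite{DK}, it averages the least squares fits of its members instead.
For $t\ge d+2$, the local errors are independent, and they are centered by~\eqref{eq:fw}.
Hence $r_j=\mu d/(j(t-d-1))$ for $j\ge1$.
If $m_0\ge\mu d$, then~\eqref{eq:ab} holds with $a=k(t-d-1)$ and $b=n(t-d-1)$.
Since $b-1\ge b/2$ and $t\le(d+2)(t-d-1)$, the error is at most $2(d+2)\frac{n-k}{knt}$.

\section{Related Work}\label{sec:related}

Our proof draws on two areas, the \textit{risk of linear regression} and \textit{Shapley value based data valuation}.

\subsection{Risk of Linear Regression}

The risk of least squares with Gaussian features goes back at least to Breiman and Freedman~\cite{BF}.
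Donahue and Kleinberg~\cite{DK} use it to study which federations are stable, and Wei \emph{et al.}~\cite{Wei} take it from them.
It is usually derived from the mean of an inverse Wishart matrix.
The proof of Lemma~\ref{lem:risk}, which combines partial regression~\cite{FW} with the inverse moment of a chi-square variable, is a standard alternative, and we claim no novelty for it.

\subsection{Shapley Value Based Data Valuation}

\subsubsection{Pruning Large Combinations}
The closest work is~\cite{Wei}, to which the algorithm, the theorem and the explicit bound are due.
Its proof already uses the fact that expected utilities depend only on the size of a combination.
Its other two theorems concern a separate sampling framework, and we do not revisit them.
Earlier, Ghorbani and Zou~\cite{GZ} truncate sampled permutations once the remaining gain in utility is small.
Watson \emph{et al.}~\cite{Watson} use algorithmic stability to limit the effect of large combinations, and propose a value based on a band of smaller sizes.
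They bound marginal contributions one size at a time, whereas we bound their total.

\subsubsection{Symmetry and Expected Values}
The equal split~\eqref{eq:split} follows from the symmetry and efficiency axioms of Shapley~\cite{Shapley}, and comparing values term by term is the monotonicity principle studied by Young~\cite{Young}.
Jia \emph{et al.}~\cite{Jia} use uniform division as an approximation for stable learners.
Ghorbani, Kim and Zou~\cite{GKZ} study expected Shapley values of i.i.d.\ data, and the first identity in~\eqref{eq:general} is the averaged form of efficiency familiar from that setting.
Garrido-Lucero \emph{et al.}~\cite{DU} build a fast proxy for utilities that depend on the number of pooled samples, including the regression utility used here.
Tamine \emph{et al.}~\cite{Tamine} find the leading term of the SV of a fixed dataset as the number of clients grows.
Our addition is to apply the equal split to the \textit{error} of \textsl{IPSS}, through the residual game.

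\section{Conclusion}\label{sec:conclusion}

We gave a short, self-contained proof of the error bound for \textsl{IPSS}.
In expectation, the terms that the algorithm discards are nonnegative terms of the SV of a symmetric game, so each client loses at most $(r_{k^*}-r_n)/n$ out of a value of $(r_0-r_n)/n$.
Inserting the risk of least squares yields the bound $\mathcal O(\frac{n-k^*}{k^*nt})$ of Wei \emph{et al.}, in its explicit form and for the complete output of the algorithm.

\end{document}
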